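# The Exact Gap Between the Best of Exponentially Many Experts and the Smartest Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the online prediction of $\ell$ bits with $n$ experts under absolute loss, when the advice is revealed one round at a time. Let $\delta_0=(3-\sqrt5)/4$ and $R_0=1-H(\delta_0)\approx0.2965$, where $H$ is the binary entropy. For every $\epsilon>0$ and all large $\ell$, we determine the minimax regret exactly for every $n\ge2^{(R_0+\epsilon)\ell}$, and we show that the formula fails when $2^{\epsilon\ell}\le n\le2^{(R_0-\epsilon)\ell}$. The same construction solves the Rényi–Ulam liar game and its pathological variant exactly, for large $\ell$ and at most $(\delta_0-\epsilon)\ell$ lies. For $r\ge\delta_0\ell$ lies, we find the largest search space of the Rényi–Ulam game up to a factor $1+o(1)$, as $\ell-3r\to\infty$.

**Key words.** Online prediction, expert advice,imax regret, liar game, feedback code.

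## 1 Introduction

In *online prediction using expert advice*, a predictor guesses the bits $\sigma_1,\dots,\sigma_\ell$ one at a time, with the help of $n$ experts. We use the standard rules.

**Assumption 1.1** *The predictor knows $\ell$. In round $j$ it sees the experts' predictions of $\sigma_j$, but not their later predictions. It then makes its own prediction and is told $\sigma_j$. All predictions lie in $[0,1]$.*

The *loss* of predictions $x_1,\dots,x_\ell$ is $\sum_j|x_j-\sigma_j|$. For a strategy $\mathcal A$, let $G_{\mathcal A}(n,\ell)$ be the largest possible *gap* between its loss and that of the best expert. We are interested in the minimax regret
$$G^*(n,\ell)=\inf_{\mathcal A}G_{\mathcal A}(n,\ell).$$

Put $V(t,k)=\sum_{j\le k}\binom tj$ and $\lambda_r=nV(\ell,r)/2^\ell$. It is proved in [5] that $G^*(n,\ell)\sim\sqrt{(\ell/2)\ln n}$ when first $\ell$ and then $n$ tends to infinity. Chen and Ding [7] asked what happens without this order of limits. Using random experts, they proved
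$$G^*(n,\ell)\ge\frac\ell2-\sum_{r=0}^{\ell-1}\Big(1-\frac{\lambda_r}n\Big)^n\tag{1.1}$$
for all $n$ and $\ell$, and they raised the question of exact values. Most later work on this question treats a few experts: see [10] for two, and [1, 4] for asymptotic solutions with three and five. Exact values with one perfect expert and no horizon are given in [3].

We consider exponentially many experts. For $0\le r<\ell$ and $1\le i\le r+1$, let
$$A_i=\gcd\Big\{\tbinom{\ell-i}{r-j}:0\le j<i\Big\},\qquad \Lambda_i=2^{i-\ell}\big(nV(\ell-i,r)+A_i\mathbb Z\big).$$
To *round* a number to a grid is to move it at random to the nearest grid point above or below, preserving its mean. Let $X^{(r)}$ be the result of rounding $\lambda_r$ to $\Lambda_1$, then to $\Lambda_2$, and so on up to $\Lambda_{r+1}$. Throughout,
$$\varphi=\frac{1+\sqrt5}2,\qquad\delta_0=\frac{3-\sqrt5}4\approx0.191,\qquad R_0=1-H(\delta_0)\approx0.2965.$$

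**Theorem 1.1** *Under Assumption 1.1, for every $\epsilon>0$, all sufficiently large $\ell$, and every $n\ge2^{(R_0+\epsilon)\ell}$,*
$$G^*(n,\ell)=\frac\ell2-\sum_{r=0}^{\ell-1}\mathbb E\big(1-X^{(r)}\big)_+.\tag{1.2}$$

The rounding matters for only $O(\ell)$ of these values of $n$. Let
$$S(n,\ell)=\frac\ell2-\sum_{r=0}^{\ell-1}(1-\lambda_r)_+.$$

**Corollary 1.1** *If, in addition, $|n-2^\ell/V(\ell,r)|\ge4$ for every $r$, then $G^*(n,\ell)=S(n,\ell)$.*

**Proof.** By Lemma 2.3 below, $X^{(r)}$ always lies on the same side of $1$ as its mean $\lambda_r$. (For $r>(\ell-1)/4$, note that $\lambda_r\ge2$.) ∎

**Further remarks on Theorem 1.1.**

(a) In the setting of the corollary, the true value is obtained from (1.1) by replacing $(1-\lambda_r/n)^n$ with $(1-\lambda_r)_+$.

(b) The right side of (1.2) is an upper bound for all $n$ and $\ell$. For $n\ge4\ell$ it differs from $S(n,\ell)$ by $O(\ell^2/n)$. See Lemmas 2.1–2.3.

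(c) Our experts react to past outcomes. So, unlike (1.1), the theorem does not apply to a predictor that sees all the advice in advance.

The range of Theorem 1.1 is the best possible.

**Theorem 1.2** *For every $\epsilon>0$ there is $c>0$ such that $G^*(n,\ell)\le S(n,\ell)-c$ whenever $\ell$ is sufficiently large and $2^{\epsilon\ell}\le n\le2^{(R_0-\epsilon)\ell}$.*

Our proofs use the connection with liar games made in [6]. In the *Rényi–Ulam game*, a questioner asks $\ell$ yes/no questions about one of $n$ objects, and wins if at most one object contradicts $r$ or fewer answers. In the *pathological game*, the questioner wins if at least one object does.

Spencer [13] solved the first game for fixed $r$ and large $\ell$, and the numbers $A_i$ come from his solution. For the second game with fixed $r$, see [11]. When $r$ is proportional to $\ell$, Berlekamp [2] and Zigangirov [15] found the exponential order of the largest winning $n$ in the first game; the constant $\delta_0$ first appears in Berlekamp's work. For the second game, Cooper and Ellis [9] came within a factor $O(\sqrt{\log\log\ell})$ of $2^\ell/V(\ell,r)$.

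**Theorem 1.3** *Let $\epsilon>0$, let $\ell$ be sufficiently large, and let $r\le(\delta_0-\epsilon)\ell$. For every $n$, the questioner wins the Rényi–Ulam game if and only if $\Pr(X^{(r)}\le1)=1$, and wins the pathological game if and only if $\Pr(X^{(r)}\ge1)=1$. In particular, the first game is won if $n\le2^\ell/V(\ell,r)-4$, and the second if $n\ge2^\ell/V(\ell,r)+4$.*

**Theorem 1.4** *Suppose $r\ge\delta_0\ell$ and $M=\ell-3r\to\infty$. The largest $n$ for which the questioner wins the Rényi–Ulam game is $(C+o(1))\sqrt M\,\varphi^M$, where $C=2\sqrt{\pi/(\sqrt5\,\varphi^3)}\approx1.152$.*

**Remaining questions.** We do not determine $G^*(n,\ell)$ at or below the threshold, and the value at $n=\ell$, asked for in [7], remains open. We also do not treat the liar games when $r/\ell$ tends to $\delta_0$ from below.

Section 2 collects our tools, and Section 3 proves Theorems 1.2 and 1.4. Section 4 shows that a position dominated by one of Berlekamp's can be played perfectly. Section 5 shows how to reach such a position, which proves Theorems 1.1 and 1.3.

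## 2 Preliminaries

An *advice tree* assigns to each expert a prediction in $\{0,1\}$ after each history of outcomes. Let the outcomes be fair coin tosses, and let $N_r$ be the number of experts who make at most $r$ errors. Then $\mathbb EN_r=\lambda_r$. A tree is also a questioner's strategy. It wins the Rényi–Ulam game if $N_r\le1$ always, and the pathological game if $N_r\ge1$ always. Our first lemma is known [5, 8].

**Lemma 2.1** *$G^*(n,\ell)=\ell/2-\min\sum_{r<\ell}\Pr(N_r=0)$, where the minimum is over advice trees.*

**Proof.** For $x\in\mathbb R^n$ put $\Phi_0(x)=\min_ix_i$ and
$$\Phi_t(x)=\min_{\xi\in[0,1]^n}\tfrac12\big(\Phi_{t-1}(x+\xi)+\Phi_{t-1}(x+\mathbf1-\xi)\big).$$
By induction, $\Phi_t$ is concave and 1-Lipschitz in the maximum norm. So the minimum is attained at a binary $\xi$, and $\Phi_\ell(0)$ is the minimum in the lemma.

Given losses $x$, advice $\xi$, and $t$ remaining rounds, predict
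$$\tfrac12+\tfrac12\big(\Phi_{t-1}(x+\xi)-\Phi_{t-1}(x+\mathbf1-\xi)\big).$$
The loss in this round is at most $1/2$ plus the increase of $\Phi$, which gives the upper bound. Conversely, every predictor has expected loss $\ell/2$ against fair coins. ∎

**Lemma 2.2** *For every advice tree and convex $f$, we have $\mathbb Ef(N_r)\ge\mathbb Ef(X^{(r)})$.*

**Proof.** Let $\bar N_i=\mathbb E(N_r\mid\sigma_1,\dots,\sigma_i)$, where $i\le r+1$. An expert with $e$ errors contributes
$$2^{i-\ell}\Big(V(\ell-i,r)-\sum_{j<e}\tbinom{\ell-i}{r-j}\Big)$$
to $\bar N_i$, so $\bar N_i\in\Lambda_i$ for $i\ge1$. Put $f_{r+1}=f$, and let $f_{i-1}$ be the piecewise linear interpolation of $f_i$ on $\Lambda_i$. These functions are convex, so
$$\mathbb Ef_i(\bar N_i)=\mathbb Ef_{i-1}(\bar N_i)\ge\mathbb Ef_{i-1}(\bar N_{i-1}).$$
Hence $\mathbb Ef(N_r)\ge f_0(\lambda_r)=\mathbb Ef(X^{(r)})$. ∎

Taking $f(x)=(1-x)_+$ proves "$\le$" in (1.2).

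**Lemma 2.3** *Always $|X^{(r)}-\lambda_r|\le2\ell\lambda_r/n$. If $r\le(\ell-1)/4$, then $|X^{(r)}-\lambda_r|\le4\lambda_r/n$.*

**Proof.** The $i$th rounding moves by at most $2^{i-\ell}\binom{\ell-i}{r-i+1}\le1$. This suffices when $r\ge\ell/2$. Otherwise, the first of these bounds is at most $2\lambda_r/n$, and the ratio of consecutive bounds is at most $2r/(\ell-1)\le1$. ∎

We now regard an expert who is allowed $k$ more errors as a *chip* on *level* $k$. A chip that errs drops one level, and disappears if it was on level $0$. *Time* $t$ means that $t$ rounds remain.

A *state* is a nonincreasing, finitely supported real sequence $Y=(Y_0,Y_1,\dots)$, where $Y_k$ counts the chips on levels $k$ and higher. Level $k$ holds $\partial Y_k=Y_k-Y_{k+1}$ chips. Call the two outcomes $+$ and $-$. A *split* of $Y$ is a pair $(Y^+,Y^-)$ with
$$Y_k^++Y_k^-=Y_k+Y_{k+1},\qquad Y_k^\pm\ge Y_{k+1}.$$
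Here $Y_k^\pm-Y_{k+1}$ chips on level $k$ vote for $\pm$, and $Y^\pm$ is the state after the outcome $\pm$. Berlekamp's *weight* is
$$W_t(Y)=\sum_k\partial Y_k\,V(t,k)=\sum_kY_k\tbinom tk,$$
and $W_t(Y)=W_{t-1}(Y^+)+W_{t-1}(Y^-)$.

An integer state is *perfect at time $t$* if integer splits can ensure that exactly one chip is left after $t$ rounds. For finitely supported real sequences, write $Y\preceq_tZ$ if $W_t(Y)=W_t(Z)$ and
$$\sum_{j\ge k}\partial Y_j\,V(t,j)\le\sum_{j\ge k}\partial Z_j\,V(t,j)\quad\text{for all }k.\tag{2.1}$$

**Lemma 2.4** *Let $Y\preceq_tZ$ be states, with $t\ge1$. They can be cut into pieces, each on one level, and the pieces can be paired so that partners have equal weight and the piece of $Y$ is not the higher one. However the pieces of $Z$ vote, the pieces of $Y$ can vote fractionally so that $Y^\pm\preceq_{t-1}Z^\pm$. Each piece needs to know only its partner's votes, and partners on the same level vote alike.*

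**Proof.** Pair the weights from the top down. A piece on level $k$ can give the outcome $+$ any share of its weight in $[\rho_k,1-\rho_k]$, where $\rho_k=V(t-1,k-1)/V(t,k)$. Since $V(t-1,\cdot)$ is log-concave, $\rho_k$ is nondecreasing. So a strictly lower piece can copy its partner's share. Afterwards none of its chips is above any chip of its partner. ∎

Next we describe Berlekamp's table of perfect states [2]. Put $P(m,\beta)=0$ for $\beta<0$. For $\beta\ge0$, put $P(0,\beta)=2$, $P(1,\beta)=1$, and
$$P(m,\beta)=P(m-1,\beta)+P(m-2,\beta-1)\qquad(m\ge2).\tag{2.2}$$
Thus $P(m,\beta)=\sum_{0\le i\le\min(\beta,m/2)}\frac m{m-i}\binom{m-i}i$ for $m\ge1$. It equals $\varphi^m+(-\varphi)^{-m}$ once $\beta\ge\lfloor m/2\rfloor$.

For $a\ge\lfloor t/3\rfloor$, define
$$B^{t,a}_k=\mathbf1_{k\le a}+P(m,\beta),\qquad m=t-3k,\quad\beta=t-a-1-2k,\quad u=3a-t.$$
We call $m$ the *depth* of level $k$. Note that $u\ge-2$ and $2m-3\beta=u+3$. If $u\ge0$, there is a single leading chip on level $a$, and we put $(a^+,a^-)=(a,a-1)$. If $u<0$, we put $a^\pm=a$. Write $B=B^{t,a}$ and $B^\pm=B^{t-1,a^\pm}$.

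**Lemma 2.5** *The pair $(B^+,B^-)$ is a split of $B$. Hence $B$ is perfect and $W_t(B)=2^t$. Moreover:*

(i) *$B_k^\pm-B_{k+1}\ge P(m-2,\beta-1)$ if $k<a$ and $m\ge3$;*

(ii) *$B_k\le3\varphi^m$ if $m\ge0$, and $B_k=\mathbf1_{k\le a}$ if $m\le0$;*

(iii) *$B_k\ge\varphi^m$ and $B_k^+=B_k^-$ if $m\ge2u+6$;*

(iv) *$\sum_k|B_k^+-B_k^-|\binom{t-1}k\le2\binom{t-1}a$.*

**Proof.** Part (ii) is immediate. If $m\ge2u+6$, then $\beta\ge m/2$ and $P(m-1,\beta-1)=P(m-1,\beta)$, which gives (iii). This applies to every $k<a$ when $u<0$.

For $k<a$ and $m\ge3$, the split conditions and (i) now follow from
$$P(m,\beta)-P(m-1,\beta)=P(m-2,\beta-1)=P(m-1,\beta-1)-P(m-3,\beta-2).$$
On the other nonzero levels, $(B_k,B_{k+1};B_k^+,B_k^-)$ is one of $(1,1;1,1)$, $(2,1;1,2)$, $(1,0;1,0)$, $(2,0;1,1)$, $(4,0;2,2)$. At time $0$ there is one chip. Finally, $B^+$ and $B^-$ have equal weights, and $B_k^+\le B_k^-+\mathbf1_{k=a}$. This gives (iv). ∎

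**Lemma 2.6** *If $Y$ is an integer state with $Y_k\le B_k$ and $Y_{k+1}\le B_{k+1}$, then level $k$ can vote integrally so that $Y_k^\pm\le B_k^\pm$ and $|Y_k^+-Y_k^-|\le1+|B_k^+-B_k^-|$.*

**Proof.** Split as evenly as possible. If one of $Y_k^\pm$ exceeds its bound, lower it to that bound, which is at least $B_{k+1}\ge Y_{k+1}$. ∎

We will often use the identity
$$\varphi^{t-3k}\tbinom tk=2^t\Pr\big(\mathrm{Bin}(t,\delta_0)=k\big),\tag{2.3}$$
together with Hoeffding's inequality [12]. The latter says that a sum of $t$ bits, independent or sampled without replacement, deviates from its mean by at least $x$ in a given direction with probability at most $\exp(-2x^2/t)$.

The last lemma is numerical and is needed in Section 4. Define sequences $\gamma(m)=(\gamma_0(m),\gamma_1(m),\dots)$ by
$$\gamma(0)=\gamma(1)=\gamma(2)=(1,0,\dots),\qquad\gamma(3)=(1,3,0,\dots),$$
$$\gamma_i(m)=\gamma_i(m-1)+\gamma_{i-1}(m-3)\qquad(m\ge4).\tag{2.4}$$
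Terms with a negative index are zero. Note that $\gamma_i(m)=0$ for $i>m/3$. Put $T_i(m)=\gamma_i(m)-T_{i-1}(m)/2$. Then $T$ also satisfies (2.4), $T_0=1$, and $T_1(m)=m-\frac12$ for $m\ge3$. Further values follow; below its last entry, each column continues geometrically with ratio $-\frac12$.

| $m$ | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|
| $T_2$ | 0.25 | 3.75 | 8.25 | 13.75 | 20.25 | 27.75 | 36.25 |
| $T_3$ | | | | −3.875 | −0.125 | 8.125 | 21.875 |
| $T_4$ | | | | | | | −7.9375 |

Let $\tau_i(m)=\max\{|T_i(m)|,|T_{i-1}(m-3)|\}$ and $F(m,d)=\sum_{i=0}^d\tau_i(m)+\tau_d(m)/4$.

**Lemma 2.7** *$F(m,d)\le P(m-2,d+1)$ for all $m\ge10$ and $d\ge0$.*

**Proof.** The case $d=0$ is clear. For $m=10,11,12$, we have $F(m,1)<16<29=P(8,2)$. For $d\ge2$, the table gives $F(m,d)\le38.25,\ 55.75,\ 86.5$ respectively, while $P(m-2,3)=45,\ 67,\ 96$. For $m\ge13$, (2.4) gives $F(m,d)\le F(m-1,d)+F(m-3,d-1)$. By induction this is at most $P(m-3,d+1)+P(m-5,d)\le P(m-2,d+1)$. ∎

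## 3 Proving Theorems 1.2 and 1.4

The following obstruction goes back to [2]; see also [14].

**Lemma 3.1** *For any three experts and any advice tree of length $3j$, there are outcomes on which two of them make at most $j$ errors each.*

**Proof.** Follow their majority until one has made $j+1$ errors. From then on, follow whichever of the other two has more errors. If the switch occurs, these two make at most $2j-1$ errors in total. Neither can exceed $j$ before both have reached $j$. ∎

**Proof of Theorem 1.2.** Choose $r$ with $\lambda_r\le1<\lambda_{r+1}$. Then $\delta=r/\ell$ lies in a compact subinterval of $(\delta_0,1/2)$ depending only on $\epsilon$. On this subinterval $8\delta(1-\delta)^2>1$. Also $\lambda_r\ge1/6$.

Take an optimal tree in Lemma 2.1. Since $\Pr(N_i=0)\ge(1-\lambda_i)_+$ for every $i$,
$$S(n,\ell)-G^*(n,\ell)\ge\Pr(N_r=0)-(1-\lambda_r)=\mathbb E(N_r-1)_+.$$
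Let $N'$ count the experts with at most $r-j$ errors at time $3j$. For fixed $j$,
$$\mathbb EN'=\lambda_r8^j\,\frac{V(\ell-3j,r-j)}{V(\ell,r)}=(1+o(1))\,\lambda_r\big(8\delta(1-\delta)^2\big)^j.$$
Choose $j=j(\epsilon)$ so that $\mathbb EN'\ge3$. Applying Lemma 3.1 to disjoint triples gives $\mathbb E(N_r-1)_+\ge8^{-j}\mathbb E\lfloor N'/3\rfloor\ge8^{-j}/3$. ∎

**Proof of Theorem 1.4.** Put $s^*=M/(1-3\delta_0)\le\ell$. Then
$$C\sqrt M=(1-\varphi^{-3})\sqrt{2\pi s^*\delta_0(1-\delta_0)}.$$
Berlekamp's translation bound [2] says that, for $n\ge3$ and $r\ge1$, a win with $\ell$ questions and $r$ lies implies a win with $\ell-3$ questions and $r-1$ lies. So a winning $n$ is at most $2^{M+3r^*}/V(M+3r^*,r^*)$, where $r^*=\lceil\delta_0s^*\rceil$. By (2.3) and Stirling's formula, this is $(C+o(1))\sqrt M\varphi^M$.

Conversely, fix $0<\epsilon<1/2$, and put $n=\lfloor(1-\epsilon)C\sqrt M\varphi^M\rfloor$ and $D=\lfloor\epsilon M/10\rfloor$. In this proof, $x\ll y$ means that $x/y$ is exponentially small in $M$. We run Berlekamp's table beside the game, starting from $a=\lfloor\ell/3\rfloor$. We stop when $u=D$, or after $\lfloor(1-\epsilon)s^*\rfloor$ rounds.

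First consider a fractional state $\bar Y$, starting with $n$ chips on level $r$. On every level a fraction $\frac12-\theta_u$ votes $+$, where $\theta_u=\min\{M^{-1/2},\varphi^{u-D/2}\}$. Along a given sequence of outcomes, exponential tilting by $\varphi^{-3}$ per error gives
$$\bar Y_k=n\varphi^{m-M}\,\Pi\sum_{j\ge0}\varphi^{-3j}Q(r-k-j).\tag{3.1}$$
Here $Q$ is the law of a sum of independent bits, one for each round played, with means $\delta_0+O(M^{-1/2})$. The product $\Pi$ has a factor $1\mp\kappa\theta_u$ for each outcome $\pm$, where $\kappa=\varphi-\varphi^{-2}$.

An outcome $+$ raises $u$ by $1$. An outcome $-$ lowers it by $2$ if $u\ge0$, and raises it by $1$ otherwise. We have $\theta_u\le\theta_{u-1}+\theta_{u-2}$, and $\theta_u\ll1$ for $u<0$. Therefore
$$\ln\Pi\le o(1)-\kappa\sum_{v=-2}^{u-1}\theta_v.$$

Under $Q$, the mean depth is at least $\epsilon M-O(\sqrt M)$. So (3.1) and Hoeffding's inequality give $\bar Y_k\ll\varphi^{3D}$ at all depths up to $3D$. At the stop we have, on every level,
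$$\bar Y_k\le(\sqrt{1-\epsilon}+o(1))\varphi^m.\tag{3.2}$$
Indeed, if $u=D$, then $\Pi\le\exp(-\Omega(\sqrt M))$. Otherwise the local limit theorem gives $\max Q\le(1+o(1))\big(2\pi(1-\epsilon)s^*\delta_0(1-\delta_0)\big)^{-1/2}$.

In the integer game we keep $Y_k\le B_k$ at depths up to $3D$, using Lemma 2.6 there. Deeper levels vote in the above proportion, rounded. By Lemma 2.5(ii) and (iii), one round increases $\Delta=\max_k|Y_k-\bar Y_k|$ by at most $M^{-1/2}\Delta$ plus a term $\ll\varphi^{3D}$. Hence $\Delta\ll\varphi^{3D}$ throughout. In particular, $Y_k\le B_k$ whenever a level first reaches depth $3D$, as required.

At the stop, (3.2) gives $Y_k\le B_k$ on all levels. Using Lemma 2.6 on all levels from then on leaves at most one chip. ∎

## 4 A domination lemma

**Lemma 4.1** *Let $Y$ be an integer state with $Y\preceq_tB^{t,a}$, and suppose $Y_a=1$ if $3a>t$. Then $Y$ is perfect at time $t$.*

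Lemma 2.4 lets $Y$ imitate the table with fractional votes. We will round these votes and absorb the errors in a perturbation of the table.

**Proof.** For a real sequence $\eta$ supported on $0\le k\le t/3$, let $Z=Z(t,a,\eta)$ agree with $B$ above level $t/3$, and put
$$Z_k=B_k+\sum_{i\ge0}(-1)^i\gamma_i(m)\eta_{k+i}=B_k+\sum_{i\ge0}(-1)^iT_i(m)\zeta_{k+i}\qquad(k\le t/3),\tag{4.1}$$
where $\zeta_k=\eta_k-\eta_{k+1}/2$.

Suppose $\eta_k^++\eta_k^-=\eta_k$ for $k<t/3$, and let $Z^\pm=Z(t-1,a^\pm,\eta^\pm)$. By (2.4),
$$Z_k+Z_{k+1}-Z_k^+-Z_k^-=\begin{cases}\eta_{t/3}&\text{if }k=t/3,\\-2\eta_{t/3}&\text{if }k=t/3-1,\\0&\text{otherwise.}\end{cases}\tag{4.2}$$
Since $\binom{3j-1}j=2\binom{3j-1}{j-1}$, induction gives $W_t(Z)=2^t+\eta_0$.

Let $K=a$ if $u\le0$, and $K=\lfloor(t-a-1)/2\rfloor$ if $u>0$. For an integer state $Y$, call $(Y,a,\eta)$ *good* if the following hold, ignoring negative levels.

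* **(G1)** $Y\preceq_tZ$ and $Y_K\le B_K$. If $u>0$, then $Y_a=1$.
* **(G2)** $\eta_0=0$, $\eta_k=0$ for $k>K$, and $\zeta_k\in[-1,1)$ for $0<k<K$.
* **(G3)** $\eta_K$ lies in $[-\frac54,\frac98]$ if $u=-2$, in $[-1,\frac12]$ if $u=0$, and in $[-1,1)$ otherwise.

The hypothesis makes $(Y,a,0)$ good. If a good triple has $a\ge t$, then $Y$ is a single chip that cannot disappear. So it suffices to split a good triple with $a<t$ into two good triples. We work from the top level down.

*Step 1: the leading chip.* If $u\ne0$, put $J=K$, $g=0$, $\hat Z=Z$ and $\hat Z^\pm=Z^\pm$.

If $u=0$, put
$$J=a-1,\qquad f=1+\eta_a-Y_a,\qquad v=\frac{V(t,a)}{V(t,a-1)},\qquad g=(4-v)f.$$
By (G1), $f\ge\max\{0,\eta_a\}$. Since $2\le v\le3+1/a$, we have $0\le g\le2f$. Also $g\ge f/2$ if $a\ge2$, and $g=0$ if $a=1$. If $Y_a=0$, redefine $a^+=a-1$, so that $B^+=B^-$.

Whether $Y_a$ is $0$ or $1$, the left side of (4.2) is now $f$ on level $a$, $-2f$ on level $a-1$, and $0$ elsewhere. Listing the levels $a,a-1,a-2,\dots$, put
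$$\hat Z=Z+\big(-f,(v-1)f,(v-1)f,\dots\big),\qquad\hat Z^\pm=Z^\pm+\big(0,-g/2,(v-1)f,\dots\big).$$
The first correction moves the excess weight on level $a$ down one level. The second also moves chips down one level, and it has weight zero by the last identity in (4.3) below.

Thus, for every $u$, we have $Y_k=\hat Z_k$ for $k>J$, and
$$Y\preceq_t\hat Z,\qquad\hat Z^\pm\preceq_{t-1}Z^\pm,\qquad\hat Z_k^++\hat Z_k^-=\hat Z_k+\hat Z_{k+1}.\tag{4.3}$$
Also $\hat Z_k^\pm-\hat Z_{k+1}=Z_k^\pm-Z_{k+1}$ for $k<J$. There is at most one chip above level $J$, and it votes $+$.

*Step 2: level $J$.* Let $s=B_J^++B_J^--Y_J-Y_{J+1}$. By (4.3),
$$s+\eta_J-g=\hat Z_J-Y_J\ge0.\tag{4.4}$$
The integer $s$ is nonnegative. For $u\ne0$ this is (G1). For $u=0$ it follows from (4.4), because either $J=0$ or $\eta_J<1+\eta_a/2\le1+g$.

Write $s=s^++s^-$, with integers $0\le s^\pm\le B_J^\pm-Y_{J+1}$ that are as equal as possible. Put $Y_J^\pm=B_J^\pm-s^\pm$. We choose $\eta_J^\pm$, with sum $\eta_J$, so that
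$$\eta_J^\pm\ge g/2-s^\pm,\quad\text{that is,}\quad\hat Z_J^\pm\ge Y_J^\pm.\tag{4.5}$$

Call the case *exceptional* if $u>0$ and $\beta=0$ on level $J$. Then $s^+=0$, and we take $(\eta_J^+,\eta_J^-)=(0,\eta_J)$. In all other cases, take $\eta_J^\pm=\eta_J/2$ if this satisfies (4.5). If it does not, take equality in (4.5) for the smaller of $s^\pm$. The other inequality then follows from (4.4).

In the last situation we have $|s^+-s^-|=1$. Indeed, a larger difference requires $u\ge0$, $Y_a=1$ and $\min s^\pm\ge1$; then $g-\eta_J\le2$, so halving satisfies (4.5). It follows that always
$$|\eta_J^\pm-\eta_J/2|\le\tfrac12.\tag{4.6}$$
We also have the following.

* If $u=0$, then $\eta_J^\pm\le\max\{\eta_J/2,f\}$.
* If $u\ne0$, the two values are equal, or they are $0$ and $\eta_J$. Unequal values occur only in the exceptional case or when $-1\le\eta_J<0$.

If $J=0$, both values are $0$.

*Step 3: the margins below level $J$.* We will choose $\zeta_j^\pm$ for $0<j<J$ so that $|\zeta_j^\pm-\zeta_j/2|\le\frac12$. When $u=0$, we formally put $\eta_a^\pm=\eta_a/2$ in this step. This does not affect (4.1) on levels below $a$, and by (4.6) it extends the last inequality to $j=J$.

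For $k<J$, put $d=K-k$ and
$$\mu_k^\pm=B_k^\pm-B_{k+1}+\sum_{i=1}^d(-1)^i\big(T_i(m-1)\zeta_{k+i}^\pm+T_{i-1}(m-3)\zeta_{k+i}\big).$$
Then $\hat Z_k^\pm-\hat Z_{k+1}=\mu_k^\pm+\zeta_k^\pm$. We claim that
$$\mu_k^\pm\ge\tfrac12.\tag{4.7}$$

For $i<d$, the point $(\zeta_{k+i},\zeta_{k+i}^\pm)$ lies in the parallelogram with vertices $\pm(1,1)$ and $\pm(1,0)$. So the $i$th term has absolute value at most $\tau_i(m)$. By Step 2, the last term has absolute value at most $|\eta_K|\tau_d(m)$. If $m\ge10$ and $\beta\ge3$, then $\beta-1\ge d+1$, and Lemmas 2.5(i) and 2.7 give $\mu_k^\pm\ge1$.

Since $2m-3\beta=u+3$, the remaining cases are those below. For $u<0$ we use the facts that a positive $\eta_K$ is halved and that $\eta_K^\pm\ge-1$.

| Case | Lower bound on $\mu_k^\pm$ |
|---|---|
| $u=-1,\ m=4$ | $3-2.25$ |
| $u=-1,\ m=7$ | $11-6.5-3.75$ |
| $u=-2,\ m=5$ | $4-2.75\cdot\frac98$ |
| $u=-2,\ m=8$ | $18-7.5-(3.75+4.5\cdot\frac54)$ |
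| $u=0,\ m=9$ | $29-8.5-13.75-3.875$ |
| $u>0,\ \beta=2,\ m\ge5$ (exceptional) | $m-2$ for $+$, and $\binom{m-1}2-m+\frac12$ for $-$ |
| $u>0,\ \beta=3,\ 7\le m\le9$ | $11-8.5$ |
| $u>0,\ \beta=4,\ m=8$ | $18-7.5-8.25$ |
| $u>0,\ \beta=4,\ m=9$ | $29-8.5-13.75$ |
| $u=0,\ m=6$ | $7-4.5\eta_J^\pm-\zeta_J+2.5\eta_a$ |

In the last row, if $\eta_J^\pm\le\eta_J/2$, the bound is at least $7-3.25-1.375$. If $\eta_J^\pm\le f\le1+\eta_a$, it is at least $1.5-2\eta_a\ge\frac12$. This proves (4.7).

By (G2) and (G3), all $|\eta_k|<2$, so $|\zeta_0|<1$. Applying (4.7) with $\zeta_j^\pm=\zeta_j/2$ for $0<j<J$ gives $\partial\hat Z_k=\mu_k^++\mu_k^-+\zeta_k\ge0$ for $k<J$. Together with (4.4), this shows that $\hat Z$ is a state.

*Step 4: rounding.* Pair $Y$ with $\hat Z$ as in Lemma 2.4. On levels $J$ and higher, the partners of the chips of $Y$ vote as those chips do. The remaining chips on level $J$ of $\hat Z$ cast $\hat Z_J^\pm-Y_J^\pm\ge0$ votes for $\pm$.

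Treat $k=J-1,\dots,1$ in turn. Let level $k$ of $\hat Z$ cast $\mu_k^\pm+\zeta_k/2\ge0$ votes for $\pm$, shared proportionally among its pieces. Lemma 2.4 then determines fractional votes on level $k$ of $Y$. Round them to integers by adding $\pm\Delta_k$, where $|\Delta_k|\le\frac12$, and put
$$\zeta_k^\pm=\zeta_k/2\pm\Delta_k\in[-1,1).$$
The same amount has now been added to $Y_k^\pm$ and to $\hat Z_k^\pm$. So their difference is the one produced by Lemma 2.4.

If $J>0$, put $\eta_0^\pm=0$. Level $0$ of $\hat Z$ then casts $\mu_0^\pm-\eta_1^\pm/2>-1$ votes, and its partner copies them. These two pieces cancel in $\hat Z^\pm-Y^\pm$, so the conclusion of Lemma 2.4 holds even if one of these numbers is negative.

We conclude that $Y^\pm\preceq_{t-1}\hat Z^\pm\preceq_{t-1}Z^\pm$. In particular $W_{t-1}(Y^\pm)=2^{t-1}$, which forces $Y_0^\pm$ to be integers. The vote counts on level $0$ of $Y$ are thus integers greater than $-1$. Hence $(Y^+,Y^-)$ is an integer split.

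It remains to check the conditions at the top.

* Suppose $u=0$ and $Y_a=0$. Both new values of $u$ are $-2$, and $\eta_J\in[-\frac32,\frac54]$. So (4.6) gives (G3).
* Suppose $u=0$ and $Y_a=1$. Then $f=\eta_a\in[0,\frac12]$, and Step 2 gives $\eta_J^\pm\in[-1,\frac58]$.
* Suppose $u\ne0$. Step 2 gives $\eta_J^\pm\in[-1,1)$, and $\eta_J^\pm\le\frac12$ if $u=-1$.

Also $Y_J^\pm\le B_J^\pm$. The new value of $K$ is $J$, with two exceptions. For the outcome $-$ with $u=2$, it is $J+1$, where $\eta^-_{J+1}=0$ and $Y^-_{J+1}=1$. For the outcome $+$ in the exceptional case, it is $J-1$. There $\eta_{J-1}^+\in[-1,1)$, and domination gives $Y_{J-1}^+\le Z_{J-1}^+<B_{J-1}^++1$. Both triples are therefore good. ∎

## 5 Proving Theorems 1.1 and 1.3

Lemma 4.1 does not apply at the start of the game, because there are too few chips on the low levels. Even splitting eventually supplies them, but a lucky chip may get far ahead before then. To deal with this, we give the leading chip an *escort* of low chips, most of which vote with it.

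In this section, $x\ll y$ means $x\le2^{-\kappa\ell}y$ for a constant $\kappa>0$. Given $r$, put
$$h(t,k)=2^t\binom{\ell-t}{r-k}\Big/\binom\ell r.$$
Then $h(t-1,k)=\frac12(h(t,k)+h(t,k+1))$. Also, $2^{-t}h(t,k)\binom tk$ is a hypergeometric distribution in $k$ with mean $rt/\ell$.

**Lemma 5.1** *Fix $0<\epsilon<1/10$ and $c>0$. Let $\ell$ be large, $0\le r\le(\delta_0-\epsilon)\ell$, and $3\ell/5<t_0<\ell-r$. If an integer state $Y$ satisfies $W_{t_0}(Y)=2^{t_0}$ and*
$$\ell^{-c}h(t_0,k)\le\partial Y_k\le\ell^ch(t_0,k-1)\qquad(k\ge0),$$
*then $Y$ is perfect at time $t_0$.*

**Proof.** Put $t_1=\lceil\epsilon\ell\rceil$ and $D=\epsilon\ell/100$. For $t_1\le t\le t_0$, put $k_1=k_1(t)=\lfloor rt/\ell\rfloor$ and $k_2=k_2(t)=\lceil\delta_0t\rceil$. As before, $m=t-3k$.

*Estimates.* Since $k_1$ is within $1$ of the hypergeometric mode, $h(t,k_1)\binom t{k_1}\ge\ell^{-O(1)}2^t$. We claim that, for $0\le k\le k_1$,
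$$\varphi^m\ll h(t,k)\quad\text{if }k=k_1\text{ or }t=t_1,\tag{5.1}$$
$$\varphi^{2m/3+D}\ll h(t,k)\quad\text{if }t\le3\ell/5,\tag{5.2}$$
and that $1\ll h(t,k)$ in all cases.

By log-concavity in $k$, it suffices to check $k=k_1$ and $k=0$. For $k=k_1$, use (2.3), Hoeffding's inequality, and $D\le m/3$. For $k=0$, we have
$$h(t,0)=\prod_{i<t}2\Big(1-\frac r{\ell-i}\Big).$$
If $t=t_1$, every factor exceeds $\varphi$ by a constant. The geometric mean of the factors decreases with $t$ and with $r$. So for $t\le3\ell/5$ it is at least
$$2^{\,1+(0.4H(0.4775)-H(0.191))/0.6-o(1)}>1.40>\varphi^{2/3+1/100}.$$
For larger $t$, use log-concavity in $t$ and $h(\ell-r,0)\ge2^{(R_0-\delta_0)\ell}$. This proves the claims.

*The reserve.* Count the error patterns that take a chip from level $r$ at time $\ell$ to level $k$ at time $t$, while keeping it at or below level $k_1(t')$ at every time $t'\ge t$. Let $b(t,k)$ be this count multiplied by $\ell^{-c}2^t/\binom\ell r$.

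Every binary word has a rotation in which each prefix has at least the average density of ones. Therefore, for $0\le k\le k_1$,
$$\ell^{-c-1}h(t,k)\le b(t,k)\le\ell^{-c}h(t,k).$$
Also $b(t,k)=0$ for $k>k_1$, and $b(t-1,k)=\frac12(b(t,k)+b(t,k+1))$ for $k\le k_1(t-1)$.

*The escort.* Put
$$E_k^{t,a}=\big(\varphi^{-m}+\varphi^{-(2a-2k+D)}\big)^{-1}=\frac{\varphi^mw}{1+w},\qquad w=\varphi^{2a+D-t+k}.$$
Then $E_k^{t,a}/2\le\partial E_k^{t,a}\le E_k^{t,a}$. Let level $k$ of $E^{t,a}$ cast the nonnegative votes
$$q_k^+=E_k^{t-1,a}-E_{k+1}^{t,a},\qquad q_k^-=E_k^{t,a}-E_k^{t-1,a}.$$
The outcome $+$ gives $E^{t-1,a}$. By direct calculation, the outcome $-$ gives the sequence
$$E_k^{t-1,a-1}+\frac{\varphi^{m-3}w^2}{(1+w)(1+\varphi w)(1+w/\varphi)}.$$
The last term decreases with $k$. So this outcome leaves at least $\partial E_k^{t-1,a-1}$ chips on each level. Put $p(t,a,k)=\ell\,\partial E_k^{t,a}$ if $t\le3\ell/5$, and $p(t,a,k)=0$ otherwise.

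*The invariants.* Start with $a=\lfloor t_0/3\rfloor$. Update $a$ as in Section 4, so that $a^\pm=a-1$ when $u=0$ and $Y_a=0$. Stop as soon as $t=t_1$ or $2a+D\ge t$. Up to and including the stop, $2a\le t-D+1$, and hence
$$V(t,a)\ll2^t.\tag{5.3}$$
Let $\bar Y$ evolve from the initial state by exactly even fractional splits, and put $c_t=\frac14+\frac t{4\ell}$. We maintain the following.

* **(I1)** $W_t(Y)=2^t$.
* **(I2)** $Y_k\le B_k$ for $k\ge k_2$, and $Y_a=1$ if $u>0$.
* **(I3)** $\partial Y_k\ge c_t\big(b(t,k)+p(t,a,k)\big)$ for $k\le k_1$.
* **(I4)** $\sum_k|Y_k-\bar Y_k|\binom tk\ll2^t$.

Since $h(t,\cdot)$ is nonincreasing from $k_1$ on, we have $\bar Y_k\le\ell^{c+1}h(t,k-1)$ for $k>k_1$.

At time $t_0$, only (I2) needs proof. The sequence $h(t_0,k)\varphi^{-m}$ is log-concave, exceeds $1$ at $k_1$, and is $\ll1$ at $k_2-1$. So it is $\ll1$ on all higher levels. As there are no chips above level $r+1$, Lemma 2.5(iii) gives (I2). Note also that $u>0$ can occur only when $t<3(r+1)\le3\ell/5$.

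From (I4) and Hoeffding's inequality,
$$\sum_{k\ge(\delta_0-\epsilon/2)t}Y_k\tbinom tk\ll2^t.\tag{5.4}$$
On levels up to $t/3$, the sequence $B^{t,\lfloor t/3\rfloor}-B^{t,a}$ is nonnegative. Its weight there is at most $V(t,a)$, since both states have weight $2^t$. So (2.3) and (5.3) give
$$B_k\tbinom tk\ge2^t/\ell\qquad(k=k_2-1,\ k_2).\tag{5.5}$$
In particular, $Y_k\le B_k$ holds for $k=k_2-1$ as well.

*One round.* On levels $k\ge k_2-1$, apply Lemma 2.6. This preserves (I2). (If $u=0$ and $Y_a=0$, use $B_k^{t-1,a}\le B_k^{t-1,a-1}$ for $k<a$.) On levels $k_1<k<k_2-1$, split as evenly as possible.

On each level $k\le k_1$, assign
$$\Big\lfloor\tfrac12\big(c_t-\tfrac1{8\ell}\big)b(t,k)+c_t\ell\,q_k^\pm\mathbf1_{u>0}\Big\rfloor$$
chips to vote $\pm$. By (I3), at least $b(t,k)/(8\ell)$ *spare* chips remain. Split them as evenly as possible. By Lemma 2.5(iv), (2.3) and (5.3),
$$\sum_k|Y_k^+-Y_k^-|\tbinom{t-1}k\le4V(t,a)+\ell\sum_{k\le k_1}\varphi^m\tbinom tk\ll2^t.\tag{5.6}$$

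Thus the integer $W_{t-1}(Y^+)-2^{t-1}$ has absolute value $\ll2^t$. Changing one vote on level $k$ changes it by $\binom{t-1}k$. Reduce it to zero greedily, using spare chips on levels $k_1,k_1-1,\dots,0$. This takes $\ll b(t,k_1)$ changes on level $k_1$ and at most $t$ on each lower level, so there are enough spare chips. Now (I1) holds.

These changes at most double the bound in (5.6). That bound does not depend on (I4). Dividing it by $2^t$ and summing over the rounds proves (I4).

For (I3), the assigned votes leave at least $(c_{t-1}+\frac1{8\ell})b(t-1,k)-2$ chips on each level $k\le k_1(t-1)$. If $u>0$ and $k<k_1(t)$, the escort votes leave a further $c_tp(t-1,a^\pm,k)$ chips. In the other cases, $p(t-1,a^\pm,k)\ll b(t-1,k)$ by (5.1) or (5.2). So (I3) is preserved.

*The stop.* We claim that $Y\preceq_tB$ at the stop. First, $\partial Y_k\ge3\varphi^m\ge\partial B_k$ for $k\le k_1$. This follows from (I3) and (5.1) if $t=t_1$, and from (I3) and $w\ge1$ if $2a+D\ge t$. We now check (2.1) in four ranges.

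* For $k\le k_1+1$, it follows from the last inequality and (I1).
* For $k_1+1<k\le(\delta_0-\epsilon/2)t$, the chips below level $k$ have weight $\ll2^t$ in $B$, and at least $\ell^{-O(1)}2^t$ in $Y$.
* For $(\delta_0-\epsilon/2)t<k<k_2$, the left side of (2.1) is $Y_kV(t,k-1)+\sum_{j\ge k}Y_j\binom tj$. This is $\ll2^t$ by (5.4), while the right side is at least $2^t/\ell$ by (5.5).
* For $k\ge k_2$, use the same expression and (I2).

Lemma 4.1 completes the proof. ∎

**Lemma 5.2** *Fix $\epsilon>0$, and let $\ell$ be large. Suppose $n\le2^\ell$, $r\le(\delta_0-\epsilon)\ell$, and $\lambda_{r-1}\le\frac12<\lambda_r$, where $\lambda_{-1}=0$. Then there is an advice tree such that:*

(i) *$N_{r-1}\le1\le N_{r+1}$ always;*

(ii) *$\bar N=\mathbb E(N_r\mid\sigma_1,\dots,\sigma_{r+1})$ has the distribution of $X^{(r)}$;*

(iii) *$N_r\le1$ whenever $\bar N\le1$, and $N_r\ge1$ whenever $\bar N\ge1$.*

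**Proof.** We may assume $\epsilon<1/10$. For $0\le j\le r$ we have $4\le\lambda_{j+1}/\lambda_j\le\ell+1$. So $\lambda_r\le\ell$ and $\lambda_{r+1}>2$. Also $1\ll n2^{-r}$, because $R_0>\delta_0$.

Start with all experts on level $r$. Consider round $i\le r+1$. Put $t=\ell-i$, and let $W$ be the weight before the round. After any split, both new weights lie in $nV(t,r)+A_i\mathbb Z$. So $W/2$ lies in this set or midway between two consecutive members. We want the new weights to be the members nearest to $W/2$.

Begin by splitting every level as evenly as possible. The required correction is a multiple of $A_i$ of absolute value at most $2V(t,r)$. Write it as $\sum_{k=r-i+1}^rd_k\binom tk$ with integers $d_k$. Using
$$(t-k)\tbinom tk=(k+1)\tbinom t{k+1}$$
from the bottom up, we can arrange that $|d_k|\le\ell$ for $k<r$. Since $V(t,r)\le2\binom tr$, it follows that $|d_r|\le3\ell$. Change $|d_k|$ votes on level $k$ in the appropriate direction.

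By induction, the number of experts with $j$ errors after $i$ rounds is $n2^{-i}\binom ij+O(\ell^2)$. So these changes are always possible. This proves (ii).

Now let $t_0=\ell-r-1$. Put $r'=r$ if $\bar N\le1$, and $r'=r-1$ otherwise. (If $r=0$, then $\bar N\le1$ because $n\le2^\ell$.) If every expert is allowed $j$ errors in total, the current weight is $(1+o(1))\lambda_j2^{t_0}$. Hence it is at most $2^{t_0}$ for $j=r'$, and at least $2^{t_0}$ for $j=r'+1$.

Allow every expert $r'+1$ errors, and let $z_k$ be the resulting number of chips on level $k$. Lowering the allowance of one chip on level $k$ reduces the weight by $\binom{t_0}k$. Going from the top level down, lower as many allowances to $r'$ as possible without taking the weight below $2^{t_0}$. Below the first level that is not lowered entirely, at most $t_0$ chips are lowered on each level. So the process ends with weight exactly $2^{t_0}$, and
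$$\min\{z_k-t_0,\ z_{k+1}\}\le\partial Y_k\le z_k+z_{k+1}.$$

Define $h$ with $r'$ in place of $r$. Then $z_k$ is within a factor $\ell^{O(1)}$ of $h(t_0,k-1)$, and $z_{k+1}\le2\ell z_k$. Thus Lemma 5.1 applies, and exactly one expert stays within its allowance. Hence $N_{r'}\le1\le N_{r'+1}$. If $\bar N=1$, then $N_r\le1$ forces $N_r=1$. This proves (i) and (iii). ∎

**Proof of Theorem 1.1.** The upper bound was proved in Section 2. If $n\ge2^\ell$, the experts can include every binary sequence, so both sides of (1.2) equal $\ell/2$.

Otherwise, let $r$ be least with $\lambda_r>\frac12$. Then $r\le(\delta_0-\epsilon')\ell$ for some $\epsilon'>0$ depending only on $\epsilon$. For the tree of Lemma 5.2,
$$\Pr(N_r=0)=\mathbb E(1-X^{(r)})_+.$$
For $j\ne r$, part (i) of that lemma and Jensen's inequality give
$$\Pr(N_j=0)=(1-\lambda_j)_+\le\mathbb E(1-X^{(j)})_+.$$
The lower bound now follows from Lemma 2.1. ∎

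**Proof of Theorem 1.3.** The two conditions are necessary by Lemma 2.2, applied to $(x-1)_+$ and $(1-x)_+$. If $n\ge2^\ell$, the pathological game is trivially won. If $n\le2^\ell$ and $\frac12<\lambda_r\le2$, both conditions are sufficient by Lemma 5.2.

Put $n_0=2^\ell/V(\ell,r)$. By Lemma 2.3, the first condition holds when $n\le n_0-4$, and the second when $n\ge n_0+4$. So the first game is won for $n=\lfloor n_0\rfloor-4$, and the second for $n=\lceil n_0\rceil+4$. The remaining cases follow, since removing objects preserves a win in the first game and adding objects preserves a win in the second. ∎
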